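\documentclass{scrartcl}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\dd}{\mathrm d}
\newcommand{\PY}{\mathcal P(Y)}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Len}{\mathcal L}
\newcommand{\nsc}{\nu^{\mathrm{sc}}}
\newcommand{\nun}{\nu^{\mathrm{un}}}
\newcommand{\nint}{\nu^{\mathrm{int}}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dft}{def}
\DeclareMathOperator*{\argmin}{argmin}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title{Exponentially long solution curves for variational problems involving semi-discrete optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
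We study the length of the curves traced by solutions of convex semi-discrete variational problems as a parameter varies. Our main result is that McCann's displacement interpolation, constrained to $N$ suitably chosen points of the plane, can have total variation length exponential in $N$. The two measures being interpolated have smooth and positive, but highly concentrated, densities. On the line the length never exceeds $2(N-1)$. We use the example to separate the two entropic ordinary differential equations of Cances, Nenna, Omarov and Pass. Once the cost and the functional are multiplied by a large constant, the trajectory with a parameter-independent functional is exponentially long, while the one with a scaled functional has polynomial length. A second example, on the line, with a quadratic functional and one exponentially distant target, has exponentially many oscillations of fixed amplitude. It attains, up to a constant, our upper bound for the first half of the parameter-independent trajectory.
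\end{abstract}

\section{Introduction}\label{sec:intro}

The optimal transport cost between two probability measures is often one term of a larger objective, in which one of the measures is the unknown; many such models are described in \cite{San}. We consider problems of the form
\begin{equation}\label{eq:general}
  \inf_{\nu\in\PY,\ \gamma\in\Gamma(\mu,\nu)}\ \int_{X\times Y}c\,\dd\gamma+F(\nu)\ ,
\end{equation}
where $\mu$ has a density on $X$, the set $Y$ has $N$ points, $\Gamma(\mu,\nu)$ is the set of couplings, and $F$ is convex. Two choices of $F$ will concern us.
\begin{itemize}
\item For $c=\lambda|x-y|^2$ and $F=(1-\lambda)W_2^2(\rho,\cdot)$, the solution is the barycenter of $\mu$ and $\rho$ with fixed support $Y$ \cite{CD}. As $\lambda$ varies, it traces the discrete counterpart of McCann's displacement interpolation \cite{McC}. It is also the equilibrium of a hedonic market with $N$ goods \cite{Eke}.
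\item For quadratic $F$, the solution is a Cournot--Nash equilibrium of a game with pairwise interactions \cite{BC}.
\end{itemize}

One way to solve a transport problem is to add an entropy term and follow the solution, by an ordinary differential equation (ODE), while that term is removed. For prescribed marginals this idea was developed by Delalande \cite{Del}, by Hiew, Nenna and Pass \cite{HNP}, and by Nenna, Omarov and Pass \cite{NOP}. Cances, Nenna, Omarov and Pass \cite{CNOP} extended it to \eqref{eq:general} in two ways. In both, the cost has weight $t$ and the entropy has weight $1-t$. In the \emph{scaled} version $F$ also has weight $t$, and in the \emph{parameter-independent} version it has weight $1$. They obtain parallel well-posedness and continuity results for the two, and they stress that the method delivers a whole curve of solutions. We ask how far these qualitative results can be made quantitative: how long can such a curve be, and do the two versions obey the same bounds?

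The closest lower bounds come from parametric optimization. Goldfarb \cite{Gol} constructed linear programs whose solution path has exponentially many pieces, and this was extended to support vector machines \cite{GJM} and to the Lasso \cite{MY}. For general convex functions a regularization path may even have infinite length \cite{BP}. These examples rely on arbitrary matrices or arbitrary convex functions, whereas displacement interpolation on a finite set is a network flow problem. For flows, Zadeh's networks \cite{Zad} give exponentially many pieces, but the path is short: its variation is at most the number of arcs times the total flow. Parametric shortest paths reroute a full unit of mass at each breakpoint. On $n$ vertices they can have $n^{\Omega(\log n)}$ breakpoints, by Carstensen \cite{Car} and Mulmuley and Shah \cite{MS}, and Gajjar and Radhakrishnan \cite{GR} achieved this in planar graphs. Gusfield's matching upper bound (see \cite{GR}) shows that they give no more. We obtain a variation which is \emph{exponential} relative to the total mass, with the squared Euclidean cost in the plane. We know of no earlier bound of this kind, even for parametric flows with arbitrary costs.

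\subsection*{Contributions}

Throughout, length means the $\ell^1$ length of the curve of marginals $\nu$.

\begin{enumerate}
\item \textbf{Exponentially long displacement interpolation.} For $N=4n+3$, $n\ge2$, we construct $N$ points in the plane and smooth positive densities $\mu,\rho$ on a disc, with $W_2(\mu,\rho)\le2$, whose interpolation on these points has length at least $f_{n+1}/(8N)$. Here $f_k$ is the $k$-th Fibonacci number, so the bound exceeds $1.12^N$ for large $N$ (Theorem~\ref{thm:plane}). On the line the length is at most $2(N-1)$ (Proposition~\ref{prop:line}).

\item \textbf{Upper bounds for the two trajectories.} Let $F$ be convex and continuous, and let the cost satisfy the quantitative twist condition \eqref{eq:twist}. For fixed $N$, the length of the scaled trajectory grows at most like the square root of the \emph{logarithm} of the data (Theorem~\ref{thm:scaled}). The parameter-independent trajectory has length at most $(\osc c+\log N)^{1/2}$ on $[0,\frac12]$, with one more logarithmic factor on $[0,1]$ (Theorem~\ref{thm:unscaled}).

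\item \textbf{An exponential separation.} If the cost and the functional of the planar example are multiplied by a large constant, the parameter-independent trajectory is exponentially long, while the scaled one has length $O(N^{3/2}\sqrt{\log N})$. This persists when $F$ is smoothed so that its Legendre transform is strongly convex, as in \cite{CNOP} (Theorem~\ref{thm:plane}).

\item \textbf{Sharpness, and a lower bound for solvers.} With Lebesgue measure on $[0,1]$, the quadratic cost, a quadratic $F$ and $N=2n+3$ targets in $[0,2^{n+6}]$, one mass of the parameter-independent trajectory can swing $2^n$ times between about $0$ and about $\frac12$. The bound on $[0,\frac12]$ in item 2 is then attained within a factor $70$, and a piecewise polynomial approximation of fixed degree and accuracy $\frac15$ needs exponentially many pieces (Theorem~\ref{thm:line}).
\end{enumerate}

The planar densities are highly concentrated, and the costs in items 3 and 4 are large. Our upper bounds show that both features are needed. In particular, normalizing the data removes the difference between the two upper bounds. Item 1 does not depend on the choice of units.

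\subsection*{Organization}

Section~\ref{sec:prelim} defines the curves and proves two convexity lemmas, from which Section~\ref{sec:upper} derives the upper bounds. Section~\ref{sec:lattice} contains the main construction, a parametric problem whose minimizer travels exponentially far inside a cube. Section~\ref{sec:examples} gives the example on the line and then realizes that construction by optimal transport in the plane.

\section{Problem Statement and Preliminary Results}\label{sec:prelim}

Let $X\subset\R^d$ be compact, let $\mu$ be a probability measure on $X$ with a bounded density, and let $Y=\{y_1,\dots,y_N\}\subset\R^d$, $N\ge3$. We regard $\PY$ as the unit simplex of $\R^N$ and write $\|\cdot\|$ for the $\ell^1$ norm. The functions $c_i=c(\cdot,y_i)$ are continuous, and $F:\PY\to\R$ is convex and continuous. We assume that, for some $D<\infty$,
\begin{equation}\label{eq:twist}
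  \text{the law of $c_i-c_j$ under $\mu$ has a density bounded by $D$ whenever $i\ne j$,}
\end{equation}
and we set $\Theta=DN^2$. For $c=R|x-y|^2$, slicing $X$ by hyperplanes shows that one can take
\begin{equation}\label{eq:D}
  D=\frac{\|\mu\|_\infty\operatorname{diam}(X)^{d-1}}{2R\min_{i\neq j}|y_i-y_j|}\ .
\end{equation}
We write $\osc$ for the supremum of a function minus its infimum. The letter $C$ denotes absolute constants.

A coupling $\gamma\in\Gamma(\mu,\nu)$ is given by a map $\pi:X\to\PY$ with $\int\pi\,\dd\mu=\nu$. Its entropy is $\Ent(\gamma)=\int\sum_i\pi_i\log\pi_i\,\dd\mu$, and by Jensen's inequality
\begin{equation}\label{eq:ent}
  -\log N\le\sum_i\nu_i\log\nu_i\le\Ent(\gamma)\le0\ .
\end{equation}
For $a,\varepsilon\ge0$, the function
\[
  T_{a,\varepsilon}(\nu)=\min_{\gamma\in\Gamma(\mu,\nu)}a\langle c,\gamma\rangle+\varepsilon\,\Ent(\gamma)
\]
is convex and lower semi-continuous on $\PY$. The scaled and the parameter-independent (unscaled) trajectories are defined for $t\in[0,1]$ by
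\begin{equation}\label{eq:curves}
  \boxed{\nsc(t)=\argmin_{\PY}\ T_{t,1-t}+tF\ ,\qquad \nun(t)=\argmin_{\PY}\ T_{t,1-t}+F\ .}
\end{equation}
If $\rho$ is a second probability measure on $X$ with a bounded density, the displacement interpolation on $Y$ is
\begin{equation}\label{eq:int}
  \nint(\lambda)=\argmin_{\nu\in\PY}\ \lambda W_2^2(\mu,\nu)+(1-\lambda)W_2^2(\rho,\nu)\ ,\qquad\lambda\in[0,1]\ .
\end{equation}
All these minimizers are unique by Lemma~\ref{lem:convex} below. The length of a curve on an interval $I$ is $\Len(\nu;I)=\sup\sum_p\|\nu(t_p)-\nu(t_{p-1})\|$, the supremum being over finite increasing sequences in $I$. We omit $I$ when it is $[0,1]$.

\begin{rem}[The governing ODEs]\label{rem:ode}
Call $F$ \emph{regular} if it is given by a smooth function on $\R^N$ whose Hessian lies between two positive multiples of the identity. The Legendre transform $F^*$ of that function is smooth and strongly convex, which is the hypothesis of \cite{CNOP}. The two ODEs of that paper govern the dual maximizers $\psi(t)$ of the problems in \eqref{eq:curves}. The marginals are recovered as $\nsc(t)=\nabla F^*(-\psi(t)/t)$ and $\nun(t)=\nabla F^*(-\psi(t))$, respectively.

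Every convex Lipschitz function on $\PY$, such as $W_2^2(\rho,\cdot)$, is a uniform limit of regular ones. Indeed, one can take a convex Lipschitz extension to $\R^N$, mollify it, and add a small multiple of the squared Euclidean norm.
\end{rem}

\begin{lem}\label{lem:convex}
The function $T_{a,\varepsilon}$ is strongly convex for $\|\cdot\|$, with modulus $\max(\varepsilon,a/\Theta)$.
\end{lem}

\begin{proof}
By Pinsker's inequality, $\sum_i\pi_i\log\pi_i$ is $1$-strongly convex on $\PY$. Since $\int\|\pi-\pi'\|^2\dd\mu\ge\|\nu-\nu'\|^2$, convex combinations of optimal couplings give the modulus $\varepsilon$.

Now let $a,\varepsilon>0$. The Legendre transform of $T_{a,\varepsilon}$ is $K(\psi)=\varepsilon\int\log\sum_ie^{(\psi_i-ac_i)/\varepsilon}\,\dd\mu$. If $\pi(x)\in\PY$ is proportional to $(e^{(\psi_i-ac_i(x))/\varepsilon})_i$, then
\[
  \langle h,D^2K(\psi)h\rangle=\frac1\varepsilon\sum_{i<j}(h_i-h_j)^2\int\pi_i\pi_j\,\dd\mu\ .
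\]
We have $\pi_i\pi_j\le e^r/(1+e^r)^2$ with $r=(\psi_i-\psi_j-a(c_i-c_j))/\varepsilon$. This function of $r$ has integral $1$, so \eqref{eq:twist} gives $\int\pi_i\pi_j\,\dd\mu\le D\varepsilon/a$. Moreover $\sum_{i<j}(h_i-h_j)^2\le N^2\|h\|_\infty^2$. Hence $\langle h,D^2Kh\rangle\le(\Theta/a)\|h\|_\infty^2$. By the duality between smoothness and strong convexity, $T_{a,\varepsilon}=K^*$ has modulus $a/\Theta$ for the dual norm. The case $\varepsilon=0$ follows because $T_{a,\varepsilon}\to T_{a,0}$ uniformly, by \eqref{eq:ent}.
\end{proof}

\begin{lem}\label{lem:length}
Let $A,B$ be bounded functions of the coupling. For $s$ in a compact interval $I$, let $\gamma_s$ minimize $A+sB$ among couplings with first marginal $\mu$, and let $\nu(s)$ be its second marginal. Suppose that $\nu\mapsto\inf_{\Gamma(\mu,\nu)}(A+sB)$ is $\kappa(s)$-strongly convex, where $\kappa$ is continuous and positive. Then, for $s<s'$,
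\begin{equation}\label{eq:two}
  \frac{\kappa(s)+\kappa(s')}2\,\|\nu(s)-\nu(s')\|^2\le(s'-s)\big(B(\gamma_s)-B(\gamma_{s'})\big)\ .
\end{equation}
Consequently $\nu$ is continuous, and $\Len(\nu;I)^2\le\osc B\int_I\dd s/\kappa(s)$.
\end{lem}

\begin{proof}
Strong convexity gives $(A+sB)(\gamma_{s'})\ge(A+sB)(\gamma_s)+\frac12\kappa(s)\|\nu(s)-\nu(s')\|^2$. Adding the same inequality with $s$ and $s'$ exchanged yields \eqref{eq:two}. For a partition $(s_p)$ of $I$, the Cauchy--Schwarz inequality then gives
\[
  \Big(\sum_p\|\nu(s_p)-\nu(s_{p-1})\|\Big)^2\le\osc B\,\sum_p\frac{2(s_p-s_{p-1})}{\kappa(s_p)+\kappa(s_{p-1})}\ ,
\]
because the increments of $B$ telescope. It remains to refine the partition.
\end{proof}

\section{Upper Bounds for the Two Trajectories}\label{sec:upper}

The first estimate below is a form of Csisz\'ar's Pythagorean inequality \cite{Csi}.

\begin{thm}\label{thm:scaled}
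Let $F$ be convex and continuous, assume \eqref{eq:twist}, and set $\Omega=\osc c+\osc F$. For every increasing sequence $(t_p)$ in $[0,1]$,
\begin{equation}\label{eq:quadvar}
  \sum_p\|\nsc(t_p)-\nsc(t_{p-1})\|^2\le2\log N\ .
\end{equation}
Moreover, $\Len(\nsc)\le1+\big[(1+\log_+(\Theta\Omega))\log N\big]^{1/2}$.
\end{thm}

\begin{proof}
First use the parameter $s=t/(1-t)\in[0,1/\Omega]$. Lemma~\ref{lem:length} applies with $A=\Ent$, $B=\langle c,\cdot\rangle+F$ and $\kappa=1$. It shows that this part of the curve is continuous and has length at most $1$.

Next use $s=(1-t)/t$, with $A=\langle c,\cdot\rangle+F$, $B=\Ent$ and $\kappa(s)=\max(s,1/\Theta)$. The rest of the curve corresponds to $s\in[0,\Omega]$. Since $\osc B\le\log N$ and $\int_0^\Omega\dd s/\kappa\le1+\log_+(\Theta\Omega)$, the bound on the length follows. Finally, $\kappa(s)+\kappa(s')\ge s'-s$ for all $0\le s<s'$, so \eqref{eq:two} gives $\|\nu(s)-\nu(s')\|^2\le2(\Ent(\gamma_s)-\Ent(\gamma_{s'}))$. Summing proves \eqref{eq:quadvar} for positive times, and continuity allows $t_0=0$.
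\end{proof}

\begin{thm}\label{thm:unscaled}
Under the same assumptions,
\[
  \Len(\nun;[0,\tfrac12])^2\le\osc c+\log N\ ,\qquad
  \Len(\nun)^2\le(\osc c+\log N)\big(1+\log(1+\Theta)\big)\ .
\]
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:length} with $s=t$, $A=\Ent+F$, $B=\langle c,\cdot\rangle-\Ent$ and $\kappa(t)=\max(1-t,t/\Theta)$. The integral of $1/\kappa$ over $[0,\frac12]$ is at most $\log2$. Over $[0,1]$ it equals $\log(1+\Theta)+\Theta\log(1+1/\Theta)$, and the last term is at most $1$.
\end{proof}

By \eqref{eq:quadvar} and continuity, $\nsc$ is always within distance $\vartheta$ of a piecewise constant curve with at most $1+2\vartheta^{-2}\log N$ pieces. Multiplying $c$ and $F$ by a constant changes neither the solution of \eqref{eq:general} nor the product $\Theta\Omega$, so Theorem~\ref{thm:scaled} is independent of units. Theorem~\ref{thm:unscaled} gives a comparable bound in units where $\osc c=1$, but it deteriorates as the cost grows. Section~\ref{sec:examples} shows that this deterioration really occurs.

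\section{A Parametric Problem on the Lattice}\label{sec:lattice}

Fix $n\ge2$, put $m=3^n$, and let $f_0=0$, $f_1=1$, $f_{k+1}=f_k+f_{k-1}$. For $\xi\in\R^k$ we use the convention $\xi_0=0$. We consider functions of the form
\begin{equation}\label{eq:energy}
  E(\xi)=\sum_{(i,j)\in\mathcal A_k}E_{ij}(\xi_i-\xi_j)\ ,\qquad
  \mathcal A_k=\{(i,j):0\le j<i\le k,\ j=0\text{ or }i-j\le2\}\ .
\end{equation}
We call $E$ an \emph{energy of order $k$} if each $E_{ij}:\R\to\R$ is convex, affine between consecutive integers, and integer-valued on $\Z$. A \emph{box} is a product of compact intervals with integer endpoints. The following rounding argument is standard in discrete convex analysis \cite{Mur}.

\begin{lem}\label{lem:round}
Let $E$ be an energy of order $k$ and let $\xi$ lie in a box $B\subset\R^k$. Set $\hat\xi_i=\lfloor\xi_i+\tau\rfloor$ for all $i$, with a single $\tau$ uniform on $[0,1)$. Then $\hat\xi\in B\cap\Z^k$, the mean of $\hat\xi$ is $\xi$, and the mean of $E(\hat\xi)$ is $E(\xi)$.
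\end{lem}

\begin{proof}
We have $\hat\xi_0=0$, and $\hat\xi_i$ takes values in $\{\lfloor\xi_i\rfloor,\lceil\xi_i\rceil\}$ with mean $\xi_i$. Likewise, $\hat\xi_i-\hat\xi_j$ takes values in $\{\lfloor\xi_i-\xi_j\rfloor,\lceil\xi_i-\xi_j\rceil\}$ with mean $\xi_i-\xi_j$. The function $E_{ij}$ is affine between these two values.
\end{proof}

For $1\le k\le n$, a \emph{chain of order $k$} consists of an energy $E$ of order $k$, a box $B$, a linear form $b$, points $\xi^0,\dots,\xi^K\in B\cap\Z^k$ and integers $s_1<\dots<s_K$ with the following properties.
\begin{enumerate}[label=(C\arabic*)]
\item $B\subset[-m^{k-1},m^{k-1}]^k$, and the coefficients of $b$ are integers of modulus at most $2^n$.
\item For each $p$, the minimizers of $E-s_pb$ on $B\cap\Z^k$ are exactly $\xi^{p-1}$ and $\xi^p$.
\item Each step $\Delta=\xi^p-\xi^{p-1}$ has entries in $\{0,\pm1\}$ and is of one of two types:
\begin{align*}
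  \text{\emph{major}:}&\quad b(\Delta)=f_{n+2-k}\ \text{ and }\ (\Delta_{k-1},\Delta_k)\in\{(1,0),(0,1)\}\ ;\\
  \text{\emph{minor}:}&\quad b(\Delta)=f_{n+1-k}\ \text{ and }\ \Delta_k=-1\ .
\end{align*}
\end{enumerate}
The \emph{size} of the chain is the least $H\ge1$ which bounds all $|s_p|$ and the Lipschitz constants of all $E_{ij}$ on $[-2m^{k-1},2m^{k-1}]$.

To raise the order, we cut each step into $m$ pieces and add a variable which acts as a ratchet. Each piece of a major step pulls the new variable back by one unit, and it then springs forward again. These returns are extra steps, and they are among the major steps which drive the next variable. The plan of subdividing finely and adding a small oscillation along each old step is borrowed from the constructions of point sets with many halving lines by T\'oth \cite{Tot} and Nivasch \cite{Niv}. Here one new variable has to serve all the old major steps at once. This is possible because $b$ increases by the same amount along each of them, a property which the Fibonacci numbers preserve.

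\begin{lem}\label{lem:step}
Let $1\le k<n$. Suppose there is a chain of order $k$ and size $H$, with $U$ major and $V$ minor steps, where $1\le U\le m^k$. Then there is a chain of order $k+1$ and size at most $2^{Cn^2}H$, with $(m+1)U+mV$ major and $mU$ minor steps.
\end{lem}

\begin{proof}
Write $u=f_{n+2-k}$ and $v=f_{n+1-k}$. Since $k<n$, we have $1\le v<u\le2^n$. Let $p_1<\dots<p_U$ be the indices of the major steps. We work with variables $(z,w)$ in the box $B'=mB\times[0,U]$, with $z_0=0$, and with the linear form $b'(z,w)=b(z)+vw$.

\emph{Step 1: subdivision.} Let $a$ be the convex function with $a(0)=0$ and slope $vs_{p_r}$ on $[r-1,r]$ for $r=1,\dots,U$, continued affinely outside $[0,U]$. The function
\[
  \bar E(z,w)=mE(z/m)+a(w)
\]
takes integer values at lattice points. Let $S_p$ be the set of minimizers of $\bar E-s_pb'$ among the lattice points of $B'$. By (C2) and Lemma~\ref{lem:round}, the minimizers of $E-s_pb$ on $B$ form the segment $[\xi^{p-1},\xi^p]$. Also, $a(w)-s_pvw$ has slope $v(s_{p_r}-s_p)$ on $[r-1,r]$. Hence $S_p$ consists of the points with
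\[
  z=m\xi^{p-1}+j(\xi^p-\xi^{p-1})\ ,\quad j\in\{0,\dots,m\}\ ,
\]
and
\[
  w=r-1+\omega,\ \ \omega\in\{0,1\},\ \text{ if }p=p_r\ ;\qquad
  w=\#\{r:p_r<p\}\ \text{ if step $p$ is minor.}
\]
List $S_p$ in order of increasing $b'$. For a minor step this is the order of increasing $j$. For a major step, $b'$ equals $uj+v\omega$ up to a constant, and since $0<v<u$ the order is
\begin{equation}\label{eq:order}
  (j,\omega)=(0,0),(0,1),(1,0),(1,1),\dots,(m,0),(m,1)\ .
\end{equation}
The last point of $S_p$ is the first point of $S_{p+1}$. Joining the lists gives the points of the new chain.

\emph{Step 2: breaking the ties.} For a function $\chi:\{0,\dots,U\}\to\Z$ with $\chi(0)=0$, define at lattice points
\[
  Q(z,w)=\sum_{i\in\{k-1,k\}}\big[u(u-v)z_i^2+uv(w+z_i)^2\big]+\chi(w)\ .
\]
We choose $\chi$ so that, on every $S_p$, the function $Q$ is a strictly convex quadratic function of $b'$.

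If step $p$ is minor, this holds for any $\chi$. Indeed, $w$ is constant on $S_p$, the form $b'$ is $vj$ plus a constant, and the coefficient of $j^2$ in $Q$ is at least $u^2$ because $\Delta_k=-1$.

If $p=p_r$, one of $z_{k-1},z_k$ is constant on $S_p$ and the other is $j$ plus a constant. The coefficients of $j^2$ and $j\omega$ in $Q$ are therefore $u^2$ and $2uv$, and the coefficient of $j$ is a multiple of $u$. Using $\omega^2=\omega$, we find integers $\alpha_r,\beta_r$, independent of $\chi$, such that on $S_p$
\[
  Q=(uj+v\omega)^2+\alpha_ruj+\big(\beta_r+\chi(r)-\chi(r-1)\big)\omega+\text{const}\ .
\]
Set $\chi(r)-\chi(r-1)=\alpha_rv-\beta_r$. Then $Q=\theta^2+\alpha_r\theta+\text{const}$ with $\theta=uj+v\omega$, as required.

For consecutive points $P,P'$ of $S_p$, put $q=(Q(P')-Q(P))/(b'(P')-b'(P))$. By strict convexity, these slopes increase strictly along $S_p$, and the minimizers of $Q-qb'$ on $S_p$ are exactly $P$ and $P'$. The denominator of $q$ is $v$ or $u-v$, so $hq\in\Z$ for $h=v(u-v)$.

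\emph{Step 3: the new energy.} Interpolate $\chi$ and each square in $Q$ affinely between consecutive integers, and continue $\chi$ affinely outside $[0,U]$. Choose an integer $L$ which exceeds all the numbers
\[
  h\osc_{B'}(Q-qb')\ ,\qquad 2h|q|\ ,\qquad 2h|\chi(r)-\chi(r-1)|\ ,
\]
where $q$ runs over all the slopes above and $1\le r\le U$. Set $E'=L\bar E+hQ$, and attach the integer $s'=Ls_p+hq$ to the pair $P,P'$. Then
\[
  E'-s'b'=L(\bar E-s_pb')+h(Q-qb')\ .
\]
At lattice points of $B'$ outside $S_p$, the function $\bar E-s_pb'$ exceeds its minimum by at least $1$. The first condition on $L$ thus ensures that $P$ and $P'$ are the only lattice minimizers of $E'-s'b'$, which is (C2). The second condition makes the numbers $s'$ strictly increasing along the whole chain. The third makes $La+h\chi$ convex, because the slope of $a$ jumps by at least $1$ at each of $1,\dots,U-1$.

The numbers $\alpha_r,\beta_r,q$, and the values of $\chi$, $Q$ and $b'$ on $B'$, are bounded by a fixed polynomial in $2^n$ and $m^n$, independently of $H$. We can therefore take $L\le2^{Cn^2}$, and the bound on the size follows.

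\emph{Step 4: the types of the steps.} Use the coordinates $\xi'=(-z,w)$. Then $w+z_i=\xi'_{k+1}-\xi'_i$, so $E'$ is an energy of order $k+1$. Property (C1) holds because $U\le m^k$. By \eqref{eq:order}, the new steps have entries in $\{0,\pm1\}$ and are as follows.
\[
\begin{array}{l|c|c|c}
  \text{step} & \text{number} & (\Delta_k,\Delta_{k+1}) & b'(\Delta)\\\hline
  (j,0)\to(j,1)\text{ within a major step} & (m+1)U & (0,1) & v\\
  j\to j+1\text{ within a minor step} & mV & (1,0) & v\\
  (j,1)\to(j+1,0)\text{ within a major step} & mU & (0,-1)\text{ or }(-1,-1) & u-v
\end{array}
\]
Since $v=f_{n+2-(k+1)}$ and $u-v=f_{n+1-(k+1)}$, the first two rows are major steps of order $k+1$, and the last row consists of minor steps.
\end{proof}

\begin{prop}\label{prop:lattice}
Let $M=m^{n-1}$. There exist a function $E$ of the form \eqref{eq:energy} with $k=n$ and convex $E_{ij}$, a linear form $b$, distinct points $\xi^0,\dots,\xi^K\in\Z^n\cap[-M,M]^n$ with $K\ge f_{n+1}M/2$, and numbers $\sigma_0<\dots<\sigma_K$, such that for all $p$ and all $\xi\in\R^n$,
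\begin{equation}\label{eq:gap}
  (E-\sigma_pb)(\xi)-(E-\sigma_pb)(\xi^p)\ge\tfrac12\min(1,\|\xi-\xi^p\|_\infty)\ .
\end{equation}
The numbers $|\sigma_p|$ and the Lipschitz constants of $b$ and of the $E_{ij}$ are at most $2^{Cn^3}$.
\end{prop}

\begin{proof}
The data $E=0$, $B=[0,1]$, $b(\xi)=f_{n+1}\xi_1$, $\xi^0=0$, $\xi^1=1$ and $s_1=0$ form a chain of order $1$, with $U_1=1$ major and $V_1=0$ minor steps. Apply Lemma~\ref{lem:step} repeatedly. Each application multiplies the number of steps by at most $3m$, so $U_k\le(3m)^{k-1}\le m^k$ and the process continues up to order $n$. By induction, $U_k\ge f_km^{k-1}$ and $V_k\ge f_{k-1}m^{k-1}$. The final chain thus has at least $f_{n+1}M$ steps, and its size is at most $2^{Cn^3}$. Its points are distinct, since $b$ increases along it.

For each point $\xi^p$ other than the first and the last, put $\sigma_p=(s_p+s_{p+1})/2$. Any other lattice point of $B$ fails to minimize at least one of the integer-valued functions $E-s_pb$ and $E-s_{p+1}b$. At such a point the left side of \eqref{eq:gap} is at least $\frac12$. For $\xi\in B$, the rounding $\hat\xi$ differs from $\xi^p$ with probability at least $\min(1,\|\xi-\xi^p\|_\infty)$. Lemma~\ref{lem:round} now gives \eqref{eq:gap} on $B$.

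To pass to $\R^n$, replace each $E_{ij}$ outside $[-2M,2M]$ by its affine continuation. All the functions $E-\sigma_pb$ are then $\Lambda_0$-Lipschitz for $\|\cdot\|$, with $\Lambda_0\le2^{Cn^3}$. Add to $E$ the $\ell^1$ distance to $B$, multiplied by $\Lambda_0+1$. This is a sum of convex functions of single coordinates, so the form \eqref{eq:energy} is preserved. Comparing $\xi$ with its projection onto $B$ proves \eqref{eq:gap} everywhere. Finally, discard the first and last points and renumber. At least $f_{n+1}M-2\ge f_{n+1}M/2$ steps remain.
\end{proof}

\section{Examples with Long Solution Curves}\label{sec:examples}

\subsection{Problems in 1-d}

On the line, displacement interpolation is always short.

\begin{prop}\label{prop:line}
If $d=1$, the curve \eqref{eq:int} satisfies $\Len(\nint)\le2(N-1)$.
\end{prop}

\begin{proof}
Let $q_\mu,q_\rho,q_\nu$ be the quantile functions, and set $q^\lambda=\lambda q_\mu+(1-\lambda)q_\rho$. Up to a term independent of $\nu$, the objective in \eqref{eq:int} is $\int_0^1|q_\nu-q^\lambda|^2$. It is minimized by letting $q_\nu(\tau)$ be the point of $Y$ nearest to $q^\lambda(\tau)$, with ties broken to the left. For fixed $\tau$ this point is monotone in $\lambda$, so it changes at most $N-1$ times. The distance $\|\nint(\lambda)-\nint(\lambda')\|$ is at most twice the measure of the set where the two quantile functions differ. Summing along a partition gives the result.
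\end{proof}

A quadratic $F$ is more flexible than $W_2^2(\rho,\cdot)$, because it can penalize arbitrary linear constraints. We use this to adapt the idea of Goldfarb's cube \cite{Gol,GJM}, keeping track of the amplitude of the oscillations and of the size of the cost. The polytope below is built from reflections as in \cite{KP}, and the identity for the square is the one used in \cite{Yar}.

For $n\ge1$ let
\[
  \Pi=\{u=(u_0,\dots,u_n):\ u_n\le1,\ \ u_k\ge2|u_{k-1}|-1\ \text{ for }1\le k\le n\}\subset[-1,1]^{n+1}\ .
\]
For $p=0,\dots,2^n$, put $a_p=-1+p2^{1-n}$, and let $u^p\in\Pi$ be the orbit of $a_p$ under the map $a\mapsto2|a|-1$. Then $u^p_n=(-1)^p$, and these are all the orbits with $u_n=\pm1$. Define the affine functions
\[
  \ell(u)=1+\sum_{k=1}^n4^{n-k}(2u_k+1)\ ,\qquad g_p(u)=\ell(u)-2\cdot4^na_pu_0+4^na_p^2\ .
\]

\begin{lem}\label{lem:tent}
We have $g_p(u^p)=0$. Every $u\in\Pi$ satisfies $|u_n-(-1)^p|\le\frac12g_p(u)$ and $|u_0-a_p|\le2^{-n-1}g_p(u)$.
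\end{lem}

\begin{proof}
Along an orbit, $2u_k+1=4u_{k-1}^2-u_k^2$. The sum defining $\ell$ telescopes, so $\ell(u^q)=4^na_q^2$ and $g_p(u^q)=4(p-q)^2$. The claims therefore hold at the points $u^q$. By convexity, it suffices to write any $u\in\Pi$ as the mean of a random orbit $\hat u$ with $\hat u_n=\pm1$. Let $\hat u_n$ be a random sign with mean $u_n$. For $k=n,\dots,1$, let $\hat u_{k-1}=\pm(\hat u_k+1)/2$, where the sign is independent of the earlier ones and has mean $2u_{k-1}/(u_k+1)\in[-1,1]$. If $u_k=-1$, any sign will do. Then each $\hat u_k$ has mean $u_k$.
\end{proof}

\begin{thm}\label{thm:line}
Let $n\ge1$ and $N=2n+3$. Let $\mu$ be Lebesgue measure on $X=[0,1]$ and $c(x,y)=|x-y|^2$. Let $y_1=2^{n+6}$, and let $y_2,\dots,y_N$ be distinct points of $[0,1]$. There is a quadratic polynomial $F$ with positive definite Hessian such that, at the times $t_p=p2^{-n-1}$, $0\le p\le2^n$,
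\begin{equation}\label{eq:swing}
  \nun_2(t_p)\le0.01\ \text{ for even }p\ ,\qquad\nun_2(t_p)\ge0.49\ \text{ for odd }p\ .
\end{equation}
Consequently, $\Len(\nun;[0,\frac12])\ge\frac1{70}(\osc c+\log N)^{1/2}$. Moreover, a piecewise polynomial function of degree at most $q$ which stays within $\frac15$ of $\nun_2$ has more than $2^n/(q+1)$ pieces.
\end{thm}

\begin{proof}
Write $R=2^{n+6}$. Define an injective affine map $u\mapsto\nu[u]\in\R^N$ as follows. Its first two coordinates are $(1-u_0)/8$ and $(1-u_n)/4$. The next $2n$ are $(u_k+1\pm2u_{k-1})/(16n^2)$ for $1\le k\le n$, and the last one makes the sum equal to $1$. On $\Pi$, the first two coordinates are at most $\frac14$ and $\frac12$, and the next $2n$ have sum at most $\frac1{4n}$. Hence $\nu[u]\in\PY$ if and only if $u\in\Pi$. In that case $-\sum_i\nu_i\log\nu_i\le\log4+\frac{\log2n}{4n}\le2$.

The least cost of bringing a mass $s$ to $y_1$ is $h(s)=\int_{1-s}^1(R-x)^2\dd x$, and $|h'-R^2|\le2R$. Moving the remaining mass costs between $0$ and $1$. Together with \eqref{eq:ent}, this gives
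\begin{equation}\label{eq:sandwich}
  -2\le T_{t,1-t}(\nu[u])-t\,h(\nu[u]_1)\le1\ ,\qquad u\in\Pi\ .
\end{equation}
Let $F_0$ be an affine function on $\R^N$ with $F_0(\nu[u])=64(\ell(u)+2\cdot4^nu_0)$. Since $t_pR^2/8=128\cdot4^n(1+a_p)$, the function $F_0(\nu[u])+t_pR^2\nu[u]_1$ equals $64g_p(u)$ up to a constant. Set $J_p=T_{t_p,1-t_p}+F_0$. By \eqref{eq:sandwich}, Lemma~\ref{lem:tent} and $t_p\le\frac12$,
\[
  J_p(\nu[u])-J_p(\nu[u^p])\ge64g_p(u)-\tfrac R8|u_0-a_p|-3\ge60g_p(u)-3\ .
\]
A minimizer of $J_p(\nu[\cdot])$ on $\Pi$ therefore has $g_p(u)\le\frac1{20}$. By Lemma~\ref{lem:tent}, $\nu[u]_2$ is then within $\frac1{160}$ of $(1-(-1)^p)/4$.

Let $S$ be the affine space $\{\nu[u]:u\in\R^{n+1}\}$, and put $F=F_0+P\dist(\cdot,S)^2+P^{-1}|\cdot|^2$, with Euclidean distance and norm. As $P\to\infty$, every limit point of $\nun(t_p)$ minimizes $J_p$ on $S\cap\PY$, by lower semi-continuity. There are finitely many $p$, so \eqref{eq:swing} holds for large $P$.

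Each of the $2^n$ swings contributes at least $0.96$ to the length, and $(\osc c+\log N)^{1/2}\le1.01R$. This gives the bound on the length. Finally, subtracting $\frac14$ from an approximation within $\frac15$ gives a function which alternates strictly in sign at the times $t_p$. One polynomial piece can thus contain at most $q+1$ of these $2^n+1$ times.
\end{proof}

This $F$ is regular, and $\nun(t)=\nabla F^*(-\psi(t))$ is an affine function of the dual variable. The last assertion therefore applies to any solver which returns a piecewise polynomial approximation of $\psi$, whatever its choice of steps, when the marginal is recovered by this formula. For the same data, $\nsc$ can be approximated to the same accuracy by $1+50\log N$ constant pieces.

\subsection{Problems in 2-d}

Fix $n\ge2$. In the tiling of the plane by regular hexagons with unit sides, take the hexagons $H_1,\dots,H_n$ with centers $\big(\frac{\sqrt3}2k,\frac34(-1)^k\big)$. They form two staggered rows, and $H_i,H_j$ share a side exactly when $|i-j|\in\{1,2\}$. Their vertices and sides form a connected plane graph with $N=6n-(2n-3)=4n+3$ edges. Its bounded faces are the $H_i$, and we give the outer face the label $0$. The graph is bipartite, and we color its vertices black and white. Let
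\[
  Y=\{y_e:\ e\text{ an edge}\}\ ,\qquad y_e=\text{the midpoint of }e\ .
\]
Distinct points of $Y$ are at least $\sqrt3/2$ apart. A vertex is at distance $\frac12$ from the midpoints of its own edges, and at distance at least $\sqrt7/2$ from the others. We will place $\mu$ near the black vertices and $\rho$ near the white ones. The variable $\xi_i$ of Section~\ref{sec:lattice} will measure a circulation of mass around $H_i$.

We attach an edge $e_{ij}$ to each pair $(i,j)\in\mathcal A_n$. For $j\ge1$ it is the common side of $H_i$ and $H_j$. For $j=0$ it is one of the two sides of $H_i$ at the vertex farthest from the horizontal axis; such a side borders the outer face. The common sides of consecutive hexagons form a zigzag path, the other common sides are vertical edges hanging from it, and each $e_{i0}$ ends in a leaf. So the edges $e_{ij}$ form a forest. After rooting its trees, we call the endpoint of $e_{ij}$ farther from the root its \emph{owner}. No vertex owns two edges.

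For $\nu\in\R^N$, define the defect
\[
  \dft_\bullet(\nu)=\sum_{v\text{ black}}\Big|\sum_{e\ni v}\nu_e-\frac{\deg v}N\Big|\ ,
\]
and define $\dft_\circ$ in the same way for the white vertices. Orient the edges from black to white, and let $l(e)$ and $r(e)$ be the labels of the faces to the left and to the right of $e$. With $M$ as in Proposition~\ref{prop:lattice}, set
\[
  \eta=\frac1{2MN}\ ,\qquad\nu[\xi]_e=\frac1N+\eta\,(\xi_{l(e)}-\xi_{r(e)})\ ,\qquad\xi\in\R^n\ .
\]
This is the usual description of planar circulations by potentials on the faces \cite{KNK}.

\begin{lem}\label{lem:faces}
Both defects vanish at $\nu[\xi]$, and $\nu[\xi]\in\PY$ if $\|\xi\|_\infty\le M$. Moreover,
\begin{equation}\label{eq:bilip}
  \eta\|\xi-\xi'\|_\infty\le\|\nu[\xi]-\nu[\xi']\|\le\|\xi-\xi'\|_\infty\ .
\end{equation}
For every $\nu\in\R^N$ there is $\xi\in\R^n$ with $\|\nu-\nu[\xi]\|\le N(\dft_\bullet(\nu)+\dft_\circ(\nu))$.
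\end{lem}

\begin{proof}
The differences $\xi_{l(e)}-\xi_{r(e)}$ telescope around each vertex, so the defects vanish. The black degrees add up to $N$, so the total mass is $1$. The entries are nonnegative when $\|\xi\|_\infty\le M$. The lower bound in \eqref{eq:bilip} is read off the edges $e_{i0}$, and the upper bound follows from $2N\eta\le1$.

Regard $(\nu_e-1/N)_e$ as a flow. Its divergence has sum zero and $\ell^1$ norm $\dft_\bullet(\nu)+\dft_\circ(\nu)$. Subtract the flow on a spanning tree which has the same divergence; it carries at most this amount on each edge. What remains is a circulation. The circulations of a connected plane graph are spanned by the boundaries of its bounded faces, so this one equals $(\nu[\xi]_e-1/N)_e$ for some $\xi$.
\end{proof}

The next lemma shows that small displacements of the mass at a vertex can produce any convex cost on one of its edges.

\begin{lem}\label{lem:realize}
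For each black vertex $v$, choose an edge $e(v)\ni v$ and a convex $\frac1{100}$-Lipschitz function $g_v:\R\to\R$. Let $\beta\in\R^N$ satisfy $\|\beta\|_\infty\le\frac1{100}$, and put $G(\nu)=\langle\beta,\nu\rangle+\sum_vg_v(\nu_{e(v)})$. There are a constant $c_0$ and a probability measure $\mu_0$, with mass $\deg v/N$ within distance $0.03$ of each black vertex $v$, such that
\[
  W_2^2(\mu_0,\nu)\ge c_0+G(\nu)+\tfrac14\dft_\bullet(\nu)\qquad\text{for all }\nu\in\PY\ ,
\]
with equality when $\dft_\bullet(\nu)=0$. The same holds for the white vertices.
\end{lem}

\begin{proof}
Fix a black vertex $v$. For $e\ni v$, let $\mathbf n_e=2(y_e-v)$. These unit vectors have pairwise inner products $-\frac12$. For $0<\tau<\deg v/N$, set
\[
  a_e(\tau)=\beta_e+g_v'(\tau)\mathbf 1_{e=e(v)}\ ,\qquad x_v(\tau)=v-\frac23\sum_{e\ni v}a_e(\tau)\,\mathbf n_e\ ,
\]
where $g_v'$ is the right derivative. Then $|x_v(\tau)-v|\le0.03$, and for $e\ni v$,
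\begin{equation}\label{eq:local}
  |x_v(\tau)-y_e|^2=a_e(\tau)+\Big[\frac14+|x_v(\tau)-v|^2-\frac13\sum_{e'\ni v}a_{e'}(\tau)\Big]\ .
\end{equation}
The bracket does not depend on $e$. Let $\mu_0$ be the sum over $v$ of the images of Lebesgue measure under $x_v$. Transporting $\mu_0$ amounts to distributing each label $(v,\tau)$ among the points of $Y$. Call a transport \emph{local} if it sends $(v,\tau)$ only to points $y_e$ with $e\ni v$.

A measure $\nu\in\PY$ can be reached by a local transport exactly when $\dft_\bullet(\nu)=0$. Since $g_v'$ is nondecreasing, \eqref{eq:local} shows that a cheapest local transport sends the labels with $\tau<\nu_{e(v)}$ to $y_{e(v)}$. Its cost is $c_0+G(\nu)$, with $c_0$ independent of $\nu$.

Now take any transport to any $\nu\in\PY$, and let $s$ be the mass which it moves non-locally. Redirect this mass to midpoints of incident edges. The cost drops by at least $s$, because $(\sqrt7/2-0.03)^2-0.53^2>1$. The new marginal $\tilde\nu$ satisfies $\dft_\bullet(\nu)\le\|\nu-\tilde\nu\|\le2s$. As $G$ is $\frac1{50}$-Lipschitz, the original cost is at least
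\[
  c_0+G(\tilde\nu)+s\ge c_0+G(\nu)+\tfrac12s\ge c_0+G(\nu)+\tfrac14\dft_\bullet(\nu)\ .\qedhere
\]
\end{proof}

\begin{thm}\label{thm:plane}
Let $n\ge2$, $N=4n+3$, and let $Y\subset\R^2$ be as above. There are a disc $X\supset Y$, probability measures $\mu,\rho$ on $X$ with smooth positive densities bounded by $2^{CN^3}$, and a number $R_0\le2^{CN^3}$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item We have $W_2(\mu,\rho)\le2$, and the displacement interpolation on $Y$ satisfies
\[
  \boxed{\Len(\nint)\ge\frac{f_{n+1}}{8N}\ .}
\]
\item Let $R\ge R_0$ and $c(x,y)=R|x-y|^2$. Let $F$ be any convex continuous function with $|F-RW_2^2(\rho,\cdot)|\le1$ on $\PY$. Then
\[
  \Len(\nun)\ge\frac{f_{n+1}}{8N}\ ,\qquad\text{whereas}\qquad\Len(\nsc)\le CN^{3/2}\sqrt{\log N}\ .
\]
\end{enumerate}
\end{thm}

\begin{proof}
Take $E$, $b$, $\xi^p$ and $\sigma_p$ from Proposition~\ref{prop:lattice}, and put $\nu^p=\nu[\xi^p]\in\PY$.

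\emph{Step 1: the measures.} For $\nu=\nu[\xi]$ we have $\xi_i-\xi_j=\pm(\nu_{e_{ij}}-1/N)/\eta$, with a sign depending only on $(i,j)$. This substitution turns each term of $E$ into a convex function of $\nu_{e_{ij}}$. Let $E_\bullet$ and $E_\circ$ be the sums of the terms whose edges have black and white owners, respectively. The same substitution with $j=0$ turns $b$ into an affine function $\hat b$. These three functions are defined on $\R^N$, and
\[
  J_p:=E_\bullet+E_\circ-\sigma_p\hat b\qquad\text{satisfies}\qquad J_p(\nu[\xi])=(E-\sigma_pb)(\xi)\ .
\]
Choose $\Lambda\le2^{Cn^3}$ which bounds $N$, all $|\sigma_p|$, and the Lipschitz constants for $\|\cdot\|$ of $E_\bullet$, $E_\circ$, $\hat b$ and all $J_p$. Set
\[
  P=\frac{128\Lambda^2}\eta\ ,\qquad\delta=\frac1{100P\Lambda}\ ,\qquad t_p=\frac14+\frac{\sigma_p}P\in\Big[\frac18,\frac12\Big]\ .
\]
No vertex owns two edges, so Lemma~\ref{lem:realize} applies, up to additive constants, to
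\[
  G_\bullet=\delta\,(4E_\bullet-P\hat b)\qquad\text{and}\qquad G_\circ=\delta\,(E_\circ+\tfrac14P\hat b)\ .
\]
It gives measures $\mu_0$ near the black vertices and $\rho_0$ near the white ones. The large multiples of $\hat b$ cancel at $t=\frac14$, and we obtain
\begin{equation}\label{eq:cancel}
  t_pG_\bullet+G_\circ=\delta\Big(J_p+\frac{4\sigma_p}PE_\bullet\Big)\ .
\end{equation}

\emph{Step 2: locating the minimizers.} Let $I_p=t_pW_2^2(\mu_0,\cdot)+W_2^2(\rho_0,\cdot)$. Given $\nu\in\PY$, choose $\xi$ by Lemma~\ref{lem:faces} and put $\zeta=\|\nu-\nu[\xi]\|$. Both defects vanish at $\nu^p$, while at $\nu$ their sum is at least $\zeta/N$. The oscillation of $4\sigma_pE_\bullet/P$ on $\PY$ is at most $8\Lambda^2/P=\eta/16$. Lemma~\ref{lem:realize} and \eqref{eq:cancel} therefore give
\[
  I_p(\nu)-I_p(\nu^p)\ge\delta\big(J_p(\nu)-J_p(\nu^p)\big)+\frac\zeta{32N}-\frac{\delta\eta}{16}\ .
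\]
By \eqref{eq:gap} and \eqref{eq:bilip}, $J_p(\nu)-J_p(\nu^p)\ge\frac12\min(1,\|\nu[\xi]-\nu^p\|)-\Lambda\zeta$. Since $\delta(\Lambda+1)\le1/(32N)$, the triangle inequality yields
\[
  I_p(\nu)-I_p(\nu^p)\ge\frac\delta2\min(1,\|\nu-\nu^p\|)-\frac{\delta\eta}{16}\ .
\]
Suppose now that, for each $p$, a measure $\tilde\nu^p$ minimizes some function which is within $\delta\eta/32$ of $I_p$ on $\PY$. Then $I_p(\tilde\nu^p)-I_p(\nu^p)\le\delta\eta/16$, and so $\|\tilde\nu^p-\nu^p\|\le\eta/4$. By \eqref{eq:bilip}, $\|\nu^p-\nu^{p-1}\|\ge\eta$. Hence
\begin{equation}\label{eq:long}
  \sum_{p=1}^K\|\tilde\nu^p-\tilde\nu^{p-1}\|\ge\frac{K\eta}2\ge\frac{f_{n+1}}{8N}\ .
\end{equation}

\emph{Step 3: smoothing.} Let $X$ be a closed disc of radius $N$ containing the unit neighborhood of the graph, and put $\varrho=\delta\eta/(2400N^2)$. Convolve $\mu_0$ with a standard mollifier of radius $\varrho$, and mix the result with the uniform measure on $X$, giving the latter weight $\varrho$. This defines $\mu$, and $\rho$ is obtained from $\rho_0$ in the same way. Both densities are smooth, positive and at most $C\varrho^{-2}\le2^{CN^3}$.

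We have $W_1(\mu,\mu_0)\le3N\varrho$, and $x\mapsto|x-y|^2$ is $4N$-Lipschitz on $X$ for $y\in Y$. It follows that
\begin{equation}\label{eq:smooth}
  |W_2^2(\mu,\nu)-W_2^2(\mu_0,\nu)|\le12N^2\varrho=\frac{\delta\eta}{200}\ ,\qquad\nu\in\PY\ ,
\end{equation}
and likewise for $\rho$. Local transports carry $\mu_0$ and $\rho_0$ to $\nu[0]$ at cost at most $0.53^2$. By \eqref{eq:smooth} and the triangle inequality, $W_2(\mu,\rho)\le2$.

\emph{Step 4: conclusion.} The numbers $\lambda_p=t_p/(1+t_p)$ increase with $p$. The measure $\nint(\lambda_p)$ minimizes $t_pW_2^2(\mu,\cdot)+W_2^2(\rho,\cdot)$, which is within $\delta\eta/100$ of $I_p$ by \eqref{eq:smooth}. Thus \eqref{eq:long} proves (i).

For (ii), let $R_0=100\log N/(\delta\eta)$. The measure $\nun(t_p)$ minimizes $R^{-1}(T_{t_p,1-t_p}+F)$. By \eqref{eq:ent} and \eqref{eq:smooth}, this function differs from $I_p$ by at most
\[
  \frac{\delta\eta}{100}+\frac{\log N+1}R\le\frac{3\delta\eta}{100}<\frac{\delta\eta}{32}\ ,
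\]
so \eqref{eq:long} applies again. Finally, \eqref{eq:D} gives $\Theta\le2^{CN^3}/R$, and $\Omega\le10N^2R$. Hence $\log_+(\Theta\Omega)\le CN^3$, and Theorem~\ref{thm:scaled} gives the bound on $\Len(\nsc)$.
\end{proof}

By Remark~\ref{rem:ode}, part (ii) covers regular functionals as well as $RW_2^2(\rho,\cdot)$ itself. The factor $R$ amounts to dilating the plane by $\sqrt R$. Since $W_1(\nu,\nu')\ge\frac{\sqrt3}4\|\nu-\nu'\|$ on $\PY$, the curve in part (i) is also exponentially long for $W_1$. By contrast, McCann's unconstrained interpolation between the same two measures has $W_1$ length at most $2$.

\begin{rem}[Limits of the planar example]
The concentration of the densities cannot be avoided on this set $Y$. Take $c=|x-y|^2$, and apply Lemma~\ref{lem:length} with $A=W_2^2(\rho,\cdot)$, $B=\langle c,\cdot\rangle-A$ and $\kappa=1/\Theta$, where \eqref{eq:twist} is required of both $\mu$ and $\rho$. This gives $\Len(\nint)^2\le2\Theta\operatorname{diam}(X)^2$, which by \eqref{eq:D} is polynomial in $N$ if the densities are polynomially bounded.

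The length in \eqref{eq:long} is accumulated in steps of size $2^{-O(N^2)}$. Unlike Theorem~\ref{thm:line}, Theorem~\ref{thm:plane} therefore gives no lower bound for approximation to a fixed tolerance. We do not know whether $\Len(\nint)$ has an upper bound depending on $N$ alone when $d\ge2$. Theorem~\ref{thm:plane} shows that any such bound is at least exponential.
\end{rem}

\end{document}
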